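# The Price of Continuous Policies in Safely Learning Regions of Attraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner can enlarge the region of attraction of an unknown system while measuring only where it knows how to recover. Berkenkamp et al. (2017) proved this for Lipschitz policies, with an algorithm that explores every safely reachable state-action pair. We determine the minimax exponent of the number of measurements. The system has $q$ states, $p$ inputs and a model error of Matérn smoothness $\nu>1$. The goal is to match the largest Lyapunov level set that any Lipschitz policy stabilizes with margin $\epsilon$. If the learned policy must be continuous, this takes $\epsilon^{-2-(q+p)/\nu}$ measurements, up to logarithms. If it may jump, the same goal takes $\epsilon^{-2-\max(q,p)/\nu+o(1)}$. Both upper bounds are attained safely, and both lower bounds hold for unsafe learners. Thus continuity changes the exponent, while safety does not. For $p\le q$, finding a stabilizing policy has the same exponent as verifying a given one.

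## 1 Introduction

Experiments on a physical system are expensive, and a failed one can end the learning process. Berkenkamp, Turchetta, Schoellig and Krause [1] address the second problem with a Lyapunov function. Their learner keeps a Lipschitz policy and a level set that this policy provably stabilizes. It experiments within that set and enlarges it as the model improves.

Consider a pendulum with limited torque. To recover from a given state, one good torque is enough. The analysis in [1] nevertheless learns the effect of all safe torques at all safe states. Its authors suggest trying only actions near the current policy, but offer no exploration guarantee for this shortcut. Some wider search is needed, because the current policy may be a dead end.

In this paper, we show that the necessary amount of search depends on whether the learned policy has to be continuous. The *existence* of a good Lipschitz policy makes it possible to skip almost all of the state-action space. The obligation to *return* one removes this advantage.

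**Related work.** The analysis in [1] builds on safe Bayesian optimization [2] and on safe verification of a fixed policy [3]. Its Theorem 4 requires $n/(\beta_n^2\gamma_n)$ to exceed $\epsilon^{-2}$ times the number of reachable grid points. Here $\gamma_n$ is the information capacity and $\beta_n^2$ is of order $\gamma_n$. Later work removes the grid factor and steers the system along trajectories [4, 5, 6]. Let $d=q+p$. With the Matérn bound $\gamma_n=\tilde O(n^{d/(2\nu+d)})$ of [7], conditions of this type can be met when $2\nu>d$, and give the exponent $2+4d/(2\nu-d)$. Optimizing a Matérn function needs exponent $2+d/\nu$ [8], and [6] transfers such lower bounds to safe learning of dynamics. Sharp rates for Lyapunov control from expert demonstrations appear in [9], where the criterion is the probability of a violation from a random initial state.

Topological obstructions to continuous stabilization are classical [10]. We use them in systems that do have a Lipschitz stabilizer, in order to make it hard to find. In imitation learning, restricting the learner to smooth deterministic policies is also known to be costly, there because errors compound [11].

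Our algorithm uses a hierarchy of Lipschitz policies, as does the chaining method of [12]. The bound in that paper for bandit feedback depends on the sum of the dimensions. We combine the hierarchy with the random sampling arguments of Haussler and Welzl [13] and Clarkson [14]. Our lower bounds use the standard bump and change-of-measure method [8].

**Our contributions.** We prove that the minimax exponent is $2+\max(q,p)/\nu$ for general policies and $2+(q+p)/\nu$ for continuous ones, for all $q,p\ge1$ and $\nu>1$. The first is below the exponent for learning the dynamics. For $q,p\ge4$ and $\nu\ge2$, we also exhibit a gap with one fixed, infinitely differentiable prior model. To our knowledge, neither the first rate nor the separation was known. For the pendulum dimensions $q=2$, $p=1$ and $\nu=5/2$, the exponent from the information capacity is $8$. The optimal exponents are $3.2$ with continuity and $2.8$ without it.

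## 2 Background and Assumptions

We study the deterministic system
$$x_{t+1}=f(x_t,u_t)=h(x_t,u_t)+g(x_t,u_t),\qquad f(0,0)=0,$$
with states in $\mathcal X\subseteq[-1,1]^q$ and actions in $\mathcal U=[-1,1]^p$. We write $z=(x,u)$ and use $|\cdot|$ for the maximum norm. A measurement at $z$ returns $f(z)$ plus independent $\sigma$-sub-Gaussian noise in each coordinate. As in [1], the learner chooses $z$, and we do not count the effort of driving the system there.

The set $\Pi_L$ consists of the $L$-Lipschitz policies $\mathcal X\to\mathcal U$. The region of attraction $\mathcal R_\pi$ consists of the states whose trajectories under $\pi$ stay in $\mathcal X$ and converge to the origin.

**Model assumptions.** The prior model $h$ is known and the error $g$ is not.

**Assumption 1 (regularity).** *The map $h$ is $L_h$-Lipschitz. Each coordinate of $g$ extends to a function on $\mathbb R^d$ of norm at most $B_g$ in the reproducing kernel Hilbert space of a Matérn kernel of smoothness $\nu>1$.*

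This space is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm.

**Lyapunov function.** We write $\mathcal V(c)=\{x:v(x)\le c\}$ and $V(z)=v(f(z))$.

**Assumption 2 (level sets).** *The known function $v:\mathbb R^q\to[0,\infty)$ is continuously differentiable, $v(0)=0$, and $\nabla v\ne0$ away from the origin. The state space is $\mathcal X=\mathcal V(\bar c)$.*

**Initial safe policy.** Learning starts from a local controller.

**Assumption 3 (initial policy).** *Levels $0<c_-<c_0\le\bar c$ and a policy $\pi_0\in\Pi_L$ with $\pi_0(0)=0$ are known. Under $\pi_0$, the origin is asymptotically stable, $\mathcal V(c_0)\subseteq\mathcal R_{\pi_0}$, and one step maps $\mathcal V(c_0)$ into $\{v<c_-\}$.*

**Baseline.** A policy $\pi\in\Pi_L$ is *admissible up to level $c$* if $\pi(0)=0$ and
$$V(x,\pi(x))\le\max\{v(x)-\epsilon,\ c_-\}\qquad\text{for all }x\in\mathcal V(c).\tag{1}$$
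Let $c_\epsilon$ be the supremum of the levels $c\le\bar c$ that have an admissible policy. This is a continuum version of the oracle level in [1], without the requirement that the policy be reachable by safe exploration. Lemma 3 shows that the graph of an admissible policy can always be reached through safe pairs.

A learner knows everything except $g$. It makes at most $n$ measurements and returns a policy $\hat\pi$ and a level $\hat c\le\bar c$.

- It *succeeds* if $\mathcal V(\hat c)\subseteq\mathcal R_{\hat\pi}$ and $\hat c\ge c_\epsilon$.
- It is *safe* if, at each measurement $(x,u)$, it holds a pair $(\pi,c)$ with $\mathcal V(c)\subseteq\mathcal R_\pi$ and $x,f(x,u)\in\mathcal V(c)$.
- It is *continuous* if $\hat\pi$ is always continuous on $\mathcal X\setminus\mathcal V(c_0)$. This includes every learner with outputs in $\Pi_L$.

Throughout, $\ell=\log(1/\epsilon)$, $\delta\in(0,1/2)$ and $\epsilon$ is sufficiently small. Constants may depend on $v$, the dimensions, the kernel and the parameters above, but not on $\epsilon$, $\delta$, $g$ or the particular $h$.

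## 3 Theory

We first give the optimal exponent for general policies and then the one for continuous policies. All proofs are in Appendix A.

**Expanding the region of attraction.** The state and action dimensions need not add.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 is safe and succeeds. It uses at most*
$$\epsilon^{-2-\max(q,p)/\nu}\,\exp\!\big(C\sqrt{\ell\log\ell}\big)\log^2(1/\delta)$$
*measurements. On $\mathcal V(\hat c)\setminus\mathcal V(c_0)$, its policy takes finitely many values and decreases $v$ by at least $\epsilon/8$ per step.*

The rate has a simple source. The model must be resolved at scale $w=\epsilon^{1/\nu}$, at a cost of about $\epsilon^{-2}$ measurements per cell. On a cube of states of side $R$, a Lipschitz policy stays in a window of actions of side $O(R)$. Scanning one such window at a few states of each cube takes about $R^{-q}(R/w)^p$ cells. For $w\le R\le1$ this is at most $w^{-\max(q,p)}$.

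There are two difficulties. A window that works at the scanned states may fail at states that are not yet safe to visit. Also, the safety of each scanned action has to be established first. Section 4 resolves both.

**Fundamental limits.** All lower bounds use $v(x)=\|x\|_2^2$, $\bar c=1$, $c_0=1/16$, $c_-=1/32$, $\pi_0=0$ and Gaussian noise of variance $\sigma^2>0$. They hold for any $B_g>0$, once $L$ and $L_h$ exceed a constant that depends only on $q$ and $p$. They do not require the learner to be safe.

**Theorem 2.** *For each small $\epsilon$ there is a prior $h$ for which every learner that succeeds with probability at least $3/4$, for all $g$ allowed by the assumptions, needs $\Omega(\epsilon^{-2-\max(q,p)/\nu})$ measurements.*

The proof also shows that $\Omega(\epsilon^{-2-q/\nu})$ measurements are needed just to verify one given policy. For $p\le q$, policy search therefore adds nothing to the exponent.

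**Continuous policies.** The baseline policy is Lipschitz, but a learner cannot afford to share this property.

**Theorem 3.**

*(i) For each small $\epsilon$ there is a prior $h$ for which every continuous learner that succeeds with probability at least $3/4$ needs $\Omega(\epsilon^{-2-(q+p)/\nu})$ measurements. This holds even if success is required only on systems with $c_\epsilon=\bar c$.*

*(ii) Under Assumptions 1–3, there is a learner that uses at most $\epsilon^{-2-(q+p)/\nu}\ell^{C}\log(1/\delta)$ measurements and, with probability at least $1-\delta$, is safe and succeeds. All of its policies are $L$-Lipschitz outside $\mathcal V(c_0)$.*

The prior in part (i) has fine structure that depends on $\epsilon$. Most of the lower bound survives without such structure.

**Theorem 4.** *Let $q,p\ge3$ and $\nu\ge2$. There is a single prior $h\in C^\infty$ for which, for all small $\epsilon$, every continuous learner that succeeds with probability at least $3/4$ needs $\Omega(\epsilon^{-2-(q+p-3)/\nu})$ measurements.*

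For $q,p\ge4$, this exceeds the rate of Theorem 1 by a power of $1/\epsilon$.

## 4 The Algorithm

The algorithm visits grid states in order of increasing $v$ and finds one good action for each. It never revises an action that it has chosen.

**Discretization.** Put $w=\epsilon^{1/\nu}$, $\Lambda=L+1$ and $c_1=(c_-+c_0)/2$. Let $L_V\ge1$ be a Lipschitz bound for $V$, and also for $v$ on the $1$-neighborhood of $\mathcal X\cup f(\mathcal X\times\mathcal U)$. Assumptions 1 and 2 provide such a bound.

Lemma 1 gives a constant $A\ge1$ with the following property. For small $\tau$, each $y\in\mathcal X$ with $v(y)\ge c_-$ can be assigned a point $y^\downarrow\in\tau\mathbb Z^q$ such that
$$|y^\downarrow-y|\le A\tau,\qquad v(y^\downarrow)\le v(y)-\tau.\tag{2}$$
We take the largest $\tau$ for which $1/\tau$ is an integer and
$$s:=\Lambda A\tau\le\epsilon/(16L_V).$$
*Grid* states, actions and pairs are those with coordinates in $\tau\mathbb Z$. A *request* is a grid state $x\in\mathcal X$ with $v(x)\ge c_1$.

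Let $b=\lceil\exp\sqrt{\ell\log\ell}\rceil$ and $R_j=wb^{j-1}$. Let $D$ be the least index with $R_D>2$.

**Safe tests.** Define
$$\eta=\frac1{4(D+1)},\qquad\theta_j=\frac14+j\eta,\qquad\kappa=\min\Big\{\frac1{\Lambda A},\frac{c_1-c_-}4\Big\},\qquad\rho_z(z')=\epsilon+\kappa|z'-z|.$$
Let $x$ be a request, $u$ a grid action and $0\le j\le D+1$. We say that $z=(x,u)$ belongs to $G_j$ if there is a chain of grid pairs from $0$ to $z$, with steps of length at most $s$, each of whose members $z'=(x',u')$ satisfies
$$v(x')\le v(x),\qquad V(z')\le v(x)-\theta_j\rho_z(z').\tag{3}$$
These sets depend only on the system, and $G_0\supseteq\dots\supseteq G_{D+1}$. Every $z\in G_0$ satisfies $V(z)\le v(x)-\epsilon/4$.

For $1\le j\le D+1$, Lemma 5 gives a procedure $\mathrm{Test}_j$ that accepts every pair in $G_j$ and accepts only pairs in $G_{j-1}$. It is safe as soon as $\mathcal V(v(x))$ is certified. It is cheap because the slack in (3) grows with the distance from $z$, so most of the chain needs only a coarse model.

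**Cubes and windows.** For $1\le j\le D$, the level-$j$ *cubes* are the half-open cubes of side $R_j$ that tile $-\mathbf 1+[0,R_D)^q$. Each single request is a level-$0$ cube. The *children* of a cube are the cubes of the next lower level inside it.

For $0\le j\le D$, a level-$j$ *window* is a closed cube in $\mathbb R^p$ of side $2\Lambda R_j$ with corners in $-\mathbf1+\Lambda R_j\mathbb Z^p$. Its *subwindows* are the $(2b-1)^p$ windows of level $j-1$ inside it. Every subset of a level-$j$ window with diameter at most $\Lambda R_{j-1}$ lies in a subwindow. The *root window* is $-\mathbf 1+[0,2\Lambda R_D]^p\supseteq\mathcal U$.

A *selection* on a set $S$ of requests is a $\Lambda$-Lipschitz map from $S$ to the grid actions.

**Policy optimization.** The search is organized by *agents*. An agent owns a cube and a list $\mathcal W$ of windows of the same level. It receives requests from its cube one at a time. For each, it either returns an action or *resigns* and returns a set of requests, called its *witness*.

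A level-$0$ agent with request $x$ applies $\mathrm{Test}_1$ to $(x,u)$ for all grid actions $u$ in its windows. It returns an accepted action if there is one. Otherwise it resigns with witness $\{x\}$.

An agent of level $j\ge1$ works in rounds.

1. Draw $K$ windows independently and uniformly from $\mathcal W$. Create a new agent for each child cube, whose list is the set of all subwindows of the drawn windows.
2. Pass each request to the child that contains it and return that child's action, until a child resigns with some witness $S$.
3. Apply $\mathrm{Test}_{j+1}$ to $(x,u)$ for all $x\in S$ and all grid actions $u$ in the windows of $\mathcal W$. Delete a window from $\mathcal W$ unless some selection on $S$ takes values in it and uses only accepted pairs.
4. If $\mathcal W$ is empty, resign with the union of the witnesses received in all rounds. Otherwise start a new round with the pending request.

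The parameters are
$$r=1+\lfloor p\log_2(2b^D)\rfloor,\quad T=Dr^Db^{qD},\quad N=(2/\tau+1)^q,\quad K=\lceil r^D\log_2N+\log_2(2T/\delta)\rceil.$$
If an agent would start round $r+1$, the whole algorithm stops and returns its current policy and level.

> **Algorithm 1: SafeSelection**
>
> 1. Create an agent for the level-$D$ cube, with the root window as its list.
> 2. For each request $x$, in order of increasing $v$:
>    - Set $c=\max\{c_0,v(x)\}$. Let $\pi=\pi_0$ on $\mathcal V(c_0)$, let $\pi(y)=a(y^\downarrow)$ on $\mathcal V(c)\setminus\mathcal V(c_0)$, and let $\pi=0$ elsewhere.
>    - Pass $x$ to the agent. If it returns an action, store it as $a(x)$. If it resigns, return $(\pi,c)$.
> 3. Return $c=\bar c$ and the policy defined by the same rule.

Earlier requests are not served again when a new round starts. This is the source of both the saving and the jumps in the policy.

## 5 Conclusion

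The exponent of safe Lyapunov learning can be lowered to $2+(q+p)/\nu$ with Lipschitz policies, and no further. Dropping continuity of the output lowers it to $2+\max(q,p)/\nu$, which is again optimal. Algorithm 1 achieves this by giving up the classification of all safe state-action pairs that [1] also provides.

Our bounds count one-step measurements. They do not bound computation, and step 3 of an agent may need exhaustive search. We leave open whether the factor $\exp(C\sqrt{\ell\log\ell})$ can be made polylogarithmic, and the exact exponent for continuous learners with a fixed smooth prior.

## A Proofs

### A.1 Stability verification

**Lemma 1.** *There is a constant $A\ge1$ such that points satisfying (2) exist for all small $\tau$. The set $\{v<c_-\}$ is path connected.*

*Proof.* On the compact set $\{c_-\le v\le\bar c\}$ we have $\|\nabla v\|_2\ge\gamma$ for some $\gamma>0$. Put $t=2(L_V+1)/\gamma$ and move from $y$ a Euclidean distance $t\tau$ along $-\nabla v(y)$. By uniform continuity of $\nabla v$, for small $\tau$ this decreases $v$ by at least $\gamma t\tau/2=(L_V+1)\tau$. Rounding to the grid increases $v$ by at most $L_V\tau$. So $A=t+1$ works.

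Each component of the bounded open set $\{v<c_-\}$ contains a local minimum of $v$. The origin is the only critical point, so there is only one component. ∎

**Lemma 2.** *Let $c_0\le c\le\bar c$. Suppose each request $x$ with $v(x)<c$ has an action $a(x)$ with $(x,a(x))\in G_0$. Let $\pi=\pi_0$ on $\mathcal V(c_0)$, and suppose $|\pi(y)-a(y^\downarrow)|\le s$ on $\mathcal V(c)\setminus\mathcal V(c_0)$. Then $\pi$ decreases $v$ by at least $\epsilon/8$ on the latter set, and $\mathcal V(c)\subseteq\mathcal R_\pi$.*

*Proof.* Let $c_0<v(y)\le c$ and $x=y^\downarrow$. Then $c_1\le c_0-L_VA\tau\le v(x)<v(y)$, so $x$ is a request and $a(x)$ is defined. Hence
$$V(y,\pi(y))\le V(x,a(x))+L_Vs\le v(x)-\epsilon/4+\epsilon/16\le v(y)-\epsilon/8.$$
Every trajectory from $\mathcal V(c)$ therefore stays in $\mathcal V(c)$ and reaches $\mathcal V(c_0)$, where Assumption 3 applies. ∎

**Lemma 3.** *Let $\pi$ be admissible up to level $c$, and let $\phi(x)$ be a grid action nearest to $\pi(x)$. Then $\phi$ is $\Lambda$-Lipschitz on grid states, and $(x,\phi(x))\in G_{D+1}$ for every request $x\in\mathcal V(c)$.*

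*Proof.* Distinct grid states satisfy $|\phi(x)-\phi(y)|\le L|x-y|+\tau\le\Lambda|x-y|$.

Fix a request $x\in\mathcal V(c)$ and apply $y\mapsto y^\downarrow$ repeatedly until $v<c_-$. By (2), each state $x'$ so obtained satisfies $v(x')\le v(x)-|x'-x|/A$. Continue along a path to the origin within $\{v<c_-\}$, sampled finely and rounded to the grid. These further states satisfy $v(x')\le c_-+L_V\tau$. We obtain a chain from $x$ to $0$ with steps at most $A\tau$ on which
$$v(x')\le\max\{v(x)-|x'-x|/A,\ c_-+\epsilon\}\le v(x).$$

Put $z'=(x',\phi(x'))$ and $z=(x,\phi(x))$. The lifted chain ends at $0$, has steps at most $s$, and satisfies $|z'-z|\le\Lambda|x'-x|$. Moreover, $\rho_z\le\epsilon+2\kappa\le c_1-c_-\le v(x)-c_-$. By (1),
$$V(z')\le\max\Big\{v(x)-\epsilon-\frac{|z'-z|}{\Lambda A},\ c_-\Big\}+\frac\epsilon{16}\le v(x)-\rho_z(z')+\frac\epsilon{16}\le v(x)-\frac{\rho_z(z')}2.$$
This is (3), since $\theta_{D+1}=1/2$. ∎

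### A.2 Statistical model

Let $k=\lfloor\nu\rfloor$. On any cube of side $\rho\le1$, each coordinate $g_i$ is within $C_0\rho^\nu$ of a polynomial of degree at most $k$. To see this, use the Fourier inversion formula centered in the cube. Replace the exponential by its Taylor polynomial at frequencies $\|\xi\|_2\le1/\rho$, and by zero at higher frequencies. By Cauchy–Schwarz and $k+1>\nu$, the error is at most
$$CB_g\Big(\int\min\{1,\rho\|\xi\|_2\}^{2k+2}\,(1+\|\xi\|_2^2)^{-\nu-d/2}\,d\xi\Big)^{1/2}\le C_0\rho^\nu.$$
Likewise $\int\|\xi\|_2|\hat g_i(\xi)|\,d\xi\le CB_g$ because $\nu>1$, so $g$ is Lipschitz.

**Lemma 4.** *There are a procedure $\mathrm{Estimate}(z,\alpha)$, for grid pairs $z$ and powers of two $\alpha\in[\eta\epsilon/4,1]$, and an event $E$ of probability at least $1-\delta/2$, with the following properties.*

*(a) On $E$, every call returns $V(z)$ to within $\alpha$.*

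*(b) A call either makes no measurement or makes a batch of $\epsilon^{-2}\ell^{O(1)}\log(1/\delta)$ measurements at $z$ itself.*

*(c) For each $\alpha$, space is tiled by cells of side $\Theta((\alpha/\ell)^{1/\nu})$. All calls with accuracy $\alpha$ in one cell together take $O(\ell)$ batches.*

*Proof.* Let $\Phi(z)\in\mathbb Z^J$ list the monomials of degree at most $k$ in the coordinates of $z/\tau$. Its entries have absolute value at most $\tau^{-k}$. Let $\bar g(z)$ be the mean of a batch at $z$, minus $h(z)$. A batch is taken at most once at each pair and is reused afterwards.

For each accuracy and cell, keep a list of stored pairs $z_1,\dots,z_t$. On a call at $z$, check whether $\Phi(z)=\sum_ia_i\Phi(z_i)$ for some $a_i\in\{-1,0,1\}$. If so, put $\hat g=\sum_ia_i\bar g(z_i)$. Otherwise store $z$ and put $\hat g=\bar g(z)$. Return $v(h(z)+\hat g)$.

The $2^t$ subset sums of the stored vectors are distinct. Otherwise, the last vector in the symmetric difference of two subsets would be a signed sum of earlier ones. Hence $2^t\le(2t\tau^{-k}+1)^J$, which gives $t\le t_*$ for some $t_*=\Theta(\ell)$.

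Choose the cell side $\rho$ so that $(t_*+1)C_0\rho^\nu=\alpha/(2L_V)$, where we may assume $C_0\ge1$. Couple the measurements to independent batches drawn in advance at all grid pairs. Let $E$ be the event that
$$|\bar g(z)-g(z)|\le\eta\epsilon/(8L_Vt_*)$$
at all of them. There are $O(\epsilon^{-d})$ grid pairs and $1/\eta=O(\ell)$. A union bound therefore gives $P(E)\ge1-\delta/2$ with the stated batch size.

If $\Phi(z)=\sum_ia_i\Phi(z_i)$, then $P(z)=\sum_ia_iP(z_i)$ for every polynomial $P$ of degree at most $k$. So on $E$,
$$|\hat g-g(z)|\le(t_*+1)C_0\rho^\nu+\eta\epsilon/(8L_V)\le\alpha/L_V.\qquad∎$$

### A.3 Safe exploration

The procedure $\mathrm{Test}_j(z)$, for $z=(x,u)$, is a graph search. To *examine* a grid pair $z'$, call $\mathrm{Estimate}(z',\alpha)$ with the power of two
$$\alpha\in\big(\eta\rho_z(z')/4,\ \eta\rho_z(z')/2\big].$$
*Mark* $z'$ if the result is at most $v(x)-(\theta_j-\eta/2)\rho_z(z')$. Start by examining $0$. Then examine, once each, all grid pairs $(x',u')$ with $v(x')\le v(x)$ that are within distance $s$ of a marked pair. Accept if $z$ is marked.

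Fix a tiling of $\mathbb R^p$ by cubes of side $w$. A *block* is the product of a level-$1$ cube and such a tile.

**Lemma 5.** *On $E$, $\mathrm{Test}_j$ accepts all pairs in $G_j$ and only pairs in $G_{j-1}$. A test at $(x,u)$ measures only pairs $(x',u')$ with $x',f(x',u')\in\mathcal V(v(x))$. Whether or not $E$ holds, all tests at pairs in one block together use at most $\epsilon^{-2}\ell^{O(1)}\log(1/\delta)$ measurements.*

*Proof.* On $E$, an examined pair that satisfies (3) for $\theta_j$ is marked, and every marked pair satisfies (3) for $\theta_{j-1}$. This proves the first claim.

A marked pair has $V\le v(x)-\epsilon/4$. Every pair within distance $s$ of it therefore has $V\le v(x)$. Also $V(0)=0$. This proves the second claim.

Now fix a block and an accuracy $\alpha$. Any call with this accuracy has $\epsilon+\kappa|z'-z|<4\alpha/\eta$. So $z'$ lies within $4\alpha/(\eta\kappa)$ of the block, whose side is $w\le(4\alpha/\eta)^{1/\nu}$. Since $\alpha\le\alpha^{1/\nu}$, all these calls lie in one cube of side $O(\alpha^{1/\nu}/\eta)$. This cube meets $\ell^{O(1)}$ cells of accuracy $\alpha$. There are $O(\ell)$ accuracies, and Lemma 4 completes the count. ∎

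### A.4 Safety and policy adaptation

A set $S$ of requests *$j$-refutes* a window $W$ if no selection $\phi$ on $S$ has values in $W$ and satisfies $(x,\phi(x))\in G_j$ for all $x\in S$. Supersets of $S$ then also $j$-refute $W$. This notion does not depend on the data.

Each agent has at most $r$ rounds, and each round of an agent of level at least $2$ creates $b^q$ agents. So there are at most $r(rb^q)^{D-j}$ rounds at level $j\ge1$, and at most $T$ rounds in total. By induction, a level-$j$ witness has at most $r^j$ elements.

**Lemma 6.** *With probability at least $1-\delta$, the event $E$ holds, no agent needs more than $r$ rounds, and the witness of every resigning level-$j$ agent $(j+1)$-refutes every window in its initial list.*

*Proof.* Consider the start of a level-$j$ round with list $\mathcal W$, and condition on the past. Call the draw *bad* if some set of at most $r^{j-1}$ requests $j$-refutes all drawn windows but fewer than half of $\mathcal W$. For a fixed set this has probability at most $2^{-K}$, and there are at most $N^{r^{j-1}}$ nonempty sets. So the draw is bad with probability at most $\delta/(2T)$. With probability at least $1-\delta$, the event $E$ holds and no draw is bad. We assume this and use induction on $j$.

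At level $0$, a rejected pair is outside $G_1$, which gives the claim.

Let $j\ge1$, and suppose a child resigns with witness $S$. By induction, $S$ $j$-refutes all subwindows of the drawn windows. The set $S$ has diameter at most $R_{j-1}$. Hence a selection on $S$ with values in a drawn window has all its values in one subwindow. It follows that $S$ $j$-refutes all drawn windows. Since the draw is not bad, $S$ $j$-refutes at least half of $\mathcal W$.

$\mathrm{Test}_{j+1}$ accepts only pairs in $G_j$, so step 3 deletes all these windows. The initial list has at most $(2b^D)^p$ windows and is halved in each round. It is therefore empty after at most $r$ completed rounds.

$\mathrm{Test}_{j+1}$ also accepts every pair in $G_{j+1}$. So each deleted window is $(j+1)$-refuted by the witness of the round that deleted it. The union of these witnesses $(j+1)$-refutes every window in the initial list. ∎

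**Lemma 7.** *The pairs tested by Algorithm 1 lie in $O(DKr^Db^{D\max(q,p)})$ blocks.*

*Proof.* A list has at most $K(2b)^p$ windows. A window of level $j\ge1$ meets $O(b^{p(j-1)})$ tiles. Step 3 of a level-$j$ round tests at most $r^{j-1}$ states, so it touches $O(Kr^{j-1}b^{pj})$ blocks.

For $j=1$, this bound also covers all tests by the level-$0$ children in that round. Their states lie in one level-$1$ cube, and their actions lie in the listed windows.

Multiplying by the number of rounds, level $j$ contributes $O(Kr^Db^{q(D-j)+pj})$ blocks. Finally, $q(D-j)+pj\le D\max(q,p)$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 6. Every stored action was accepted by $\mathrm{Test}_1$, so $(x,a(x))\in G_0$. By Lemma 2, each pair $(\pi,c)$ held or returned by the algorithm satisfies $\mathcal V(c)\subseteq\mathcal R_\pi$ and has the stated decrease. Tests concern only the current request or earlier ones. By Lemma 5, all measurements are therefore safe.

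If every request is served, then $\hat c=\bar c\ge c_\epsilon$. Suppose instead that the top agent resigns at request $x$. Its witness lies in $\mathcal V(v(x))$ and $(D+1)$-refutes the root window. By Lemma 3, no policy is admissible up to a level $c\ge v(x)$. Hence $\hat c\ge v(x)\ge c_\epsilon$.

For the count, minimality of $D$ gives $b^D\le2b^2/w$. Thus $D=O(\sqrt{\ell/\log\ell})$ and $r=O(\ell)$, so both $b$ and $r^D$ are at most $\exp(O(\sqrt{\ell\log\ell}))$. Also $K=O(r^D\ell+\log(1/\delta))$. By Lemma 7, the number of blocks is at most
$$w^{-\max(q,p)}\exp\!\big(O(\sqrt{\ell\log\ell})\big)\log(1/\delta).$$
Multiplying by the cost per block from Lemma 5 proves the theorem. ∎

**Proof of Theorem 3(ii).** Process the requests in the same order. At each request, apply $\mathrm{Test}_1$ with every grid action. Then look for a policy in $\Pi_L$ that is within $\tau$ of an accepted action at every request so far. If one exists, adopt it outside $\mathcal V(c_0)$ and keep $\pi_0$ inside. If none exists, return the previous policy with level $\max\{c_0,v(x)\}$. If all requests are processed, return the last policy with level $\bar c$.

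Work on $E$. Lemma 2 applies because $LA\tau+\tau\le s$, and Lemma 5 then gives safety. By Lemma 3, the search cannot fail at a level that has an admissible policy. There are $O(w^{-d})$ blocks in all, which gives the measurement bound. ∎

### A.5 Lower bounds

All our examples have the form
$$f(x,u)=(1-m(x,u))\,x,\qquad0\le m\le1,$$
on the Euclidean unit ball. Fix smooth functions $\chi,\lambda:\mathbb R^q\to[0,1]$ as follows:

- $\chi=1$ for $\|x\|_2\le1/3$, and $\chi=0$ for $\|x\|_2\ge3/8$;
- $\lambda=0$ for $\|x\|_2\le1/4$, and $\lambda=1$ for $\|x\|_2\ge1/3$.

We always have $m\ge\chi/2$, which gives Assumption 3. We use two facts.

- **(F1)** If $m(x,\pi(x))=0$ at some $x\ne0$, then $x$ is a fixed point, so $\mathcal R_\pi\ne\mathcal X$.
- **(F2)** If $\pi\in\Pi_L$, $\pi(0)=0$ and $m(x,\pi(x))\ge16\epsilon$ for $\|x\|_2\ge1/3$, then $c_\epsilon=1$. Indeed, $V\le1/64$ for $\|x\|_2\le1/4$, and elsewhere $V\le(1-16\epsilon)v\le v-\epsilon$.

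Let $x^\circ=e_1/2$, and let $\mathcal B$ be the closed Euclidean ball of radius $1/10$ about $x^\circ$. Note that $\chi=0$ and $\lambda=1$ on $\mathcal B$.

Fix a smooth $\psi_*:\mathbb R\to[0,1]$ that equals $1$ on $[-5,5]$ and has support in $(-6,6)$. For a vector $y$, write $\psi(y)=\prod_i\psi_*(y_i)$. Put $\omega=C_1\epsilon^{1/\nu}$, where $C_1$ is a large constant.

Each example has a function $m_0$, which defines the prior $h=f_0$, and *centers* $z_1,\dots,z_M$ in the lattice $(x^\circ,0)+4\omega\mathbb Z^d$. Put $\psi_k(z)=\psi((z-z_k)/\omega)$. Every point lies in at most $3^d$ of their supports. The alternative system $f_k$ is defined by $m_k=m_0\pm16\epsilon\psi_k$.

The coordinates of its model error are $\mp16\epsilon\,x_i\psi_k$. By scaling, their norm in $H^{\nu+d/2}$ is $O(\epsilon\omega^{-\nu})$. So their kernel norm is at most $B_g$ when $C_1$ is large. The priors below have Lipschitz constant bounded in terms of $q$ and $p$, because $\epsilon/\omega\to0$. Let $P_k$ be the law of the learner's run on $f_k$.

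**Lemma 8.** *Suppose that events $E_k$ satisfy $P_k(E_k)\ge3/4$ for all $k\ge1$, and $P_0(E_k)\le1/4$ for at least half of these $k$. Then $n=\Omega(M\epsilon^{-2})$.*

*Proof.* Let $n_k$ count the measurements in the support of $\psi_k$. For each of the stated indices, Pinsker's inequality and the chain rule for relative entropy give
$$\tfrac12\le\mathrm{KL}(P_0\,\|\,P_k)\le\frac{(16\epsilon)^2}{2\sigma^2}\,\mathbb E_0[n_k].$$
Sum over these indices and use $\sum_kn_k\le3^dn$. ∎

**Lemma 9.** *Let $m_0$ vanish on a set $Z\subseteq\mathcal B\times\mathcal U$, let $m_k=m_0+16\epsilon\psi_k$, and let $M\ge8\cdot3^d$. Suppose that every $f_k$ with $k\ge1$ has $c_\epsilon=1$, and that the graph of every policy the learner can return meets $Z$. If the learner succeeds with probability at least $3/4$ on each such $f_k$, then $n=\Omega(M\epsilon^{-2})$.*

*Proof.* Choose, by a fixed rule, a point $\hat z\in Z$ on the graph of the output. Let $E_k$ be the event that $\hat z$ lies in the support of $\psi_k$. Success on $f_k$ requires $\hat c=1$, so by (F1) it implies $E_k$. Since $\sum_kP_0(E_k)\le3^d$, at most $M/2$ indices have $P_0(E_k)>1/4$. Apply Lemma 8. ∎

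For a closed set $Z$, define
$$m_Z(z)=\chi(x)/2+16\epsilon\min\{1,\operatorname{dist}(z,Z)/\omega\}.$$

**Proof of Theorem 2.** We give one family for each dimension.

*States.* Let $m_0=\chi/2+16\epsilon\,\psi(u/\omega)$. Take the $\Theta(\omega^{-q})$ centers $z_k=(x_k,0)$ with $x_k\in\mathcal B$, and let $m_k=m_0-16\epsilon\psi_k\ge\chi/2$. By (F2), the zero policy shows that $c_\epsilon=1$ for $f_0$. For $f_k$, the state $x_k$ is fixed under every action. Lemma 8 with $E_k=\{\hat c<1\}$ gives $n=\Omega(\epsilon^{-2}\omega^{-q})$. The same argument applies to any test of whether the zero policy stabilizes $\mathcal X$.

*Actions.* Let $Z=\{x^\circ\}\times\mathcal U$ and $m_0=m_Z$. The graph of every policy meets $Z$. Take the $\Theta(\omega^{-p})$ centers $z_k=(x^\circ,u_k)$ with $|u_k|\le1/2$. The policy $\lambda(x)u_k$ satisfies (F2) for $m_0+16\epsilon\psi_k$: if $|x-x^\circ|\le\omega$ then $\psi_k=1$, and otherwise the distance to $Z$ is at least $\omega$. Lemma 9 gives $n=\Omega(\epsilon^{-2}\omega^{-p})$. ∎

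**Proof of Theorem 3(i).** We force every continuous policy to cross a wall, and hide one door in it.

Take the points of $x^\circ+4\omega\mathbb Z^q$ in a fixed cube centered at $x^\circ$ and contained in $\mathcal B$. Let $\Gamma$ be a path along lattice edges that visits each of them once, in the order $x_1,\dots,x_I$. Then $I=\Theta(\omega^{-q})$.

Let $U^+$ and $U^-$ be the sets of actions whose first coordinate lies, modulo $4\omega$, in $(0,2\omega)$ and $(2\omega,4\omega)$ respectively. They are disjoint and relatively open. Put $m_0=m_Z$, where
$$Z=\big(\Gamma\times(\mathcal U\setminus(U^-\cup U^+))\big)\ \cup\ \big(\{x_1\}\times(\mathcal U\setminus U^-)\big)\ \cup\ \big(\{x_I\}\times(\mathcal U\setminus U^+)\big).$$
A continuous policy whose graph avoids $Z$ would map the connected set $\Gamma$ into $U^-\cup U^+$ and meet both parts. This is impossible, so every output meets $Z$.

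The centers are all pairs $z_k=(x_i,\bar u)$ with $1<i<I$, $\bar u\in4\omega\mathbb Z^p$ and $|\bar u|\le1/2$. There are $M=\Theta(\omega^{-q-p})$ of them. It remains to verify (F2) for each $m_k=m_0+16\epsilon\psi_k$.

Let $\Gamma^-$ be the part of the path from $x_1$ to $x_{i-1}$, and $\Gamma^+$ the part from $x_{i+1}$ to $x_I$. They are disjoint lattice paths, so their distance is at least $4\omega$. Let $\varphi(x)$ be $\operatorname{dist}(x,\Gamma^-)-2\omega$, clipped to $[-\omega,\omega]$. Define
$$\pi(x)=\lambda(x)\big(\bar u+\varphi(x)e_1\big).$$
Its Lipschitz constant is bounded in terms of $q$ alone. Let $\|x\|_2\ge1/3$ and $z=(x,\pi(x))$. At least one of the following cases applies.

1. The state $x$ is at distance at least $\omega$ from $\Gamma$. Then $\operatorname{dist}(z,Z)\ge\omega$.
2. It is within $\omega$ of one of the two path edges at $x_i$. Then $|z-z_k|\le5\omega$, so $\psi_k(z)=1$.
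3. It is within $\omega$ of $\Gamma^-$. Then $\pi(x)=\bar u-\omega e_1$, which is at distance $\omega$ from $\mathcal U\setminus U^-$. Also $|x-x_I|\ge3\omega$. So $\operatorname{dist}(z,Z)\ge\omega$.
4. It is within $\omega$ of $\Gamma^+$. Then $\operatorname{dist}(x,\Gamma^-)\ge3\omega$, so $\pi(x)=\bar u+\omega e_1$. As in case 3, $\operatorname{dist}(z,Z)\ge\omega$.

In every case $m_k(z)\ge16\epsilon$. Lemma 9 gives $n=\Omega(\epsilon^{-2}\omega^{-q-p})$, and its proof uses success only on systems with $c_\epsilon=1$. ∎

**Proof of Theorem 4.** The homotopy group $\pi_j(S^2)$ is nontrivial for every $j\ge2$ [15]. So there is a smooth map $\xi:S^{q-1}\to S^2$ that is not homotopic to a constant. Define the Lipschitz map
$$\Xi(y)=\tfrac12\|y\|_2\,\xi(y/\|y\|_2),\qquad\Xi(0)=0.$$
Split the action as $u=(u',u'')\in\mathbb R^3\times\mathbb R^{p-3}$, and let
$$Z=\{(x,u):x\in\mathcal B,\ u'=0\}\ \cup\ \{(x,u):x\in\partial\mathcal B,\ u'=-t\,\Xi(x-x^\circ)\text{ for some }t\ge0\}.$$
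Suppose the graph of a continuous policy $\pi=(\pi',\pi'')$ avoids $Z$. Then $\pi'/\|\pi'\|_2$ maps $\mathcal B$ continuously to $S^2$. On $\partial\mathcal B$ it is nowhere antipodal to $\xi$, so it is homotopic to $\xi$ there. This would make $\xi$ null-homotopic. Hence every output meets $Z$.

The closed set $Z$ is the zero set of a smooth function $\mu:\mathbb R^d\to[0,1]$. We may arrange that
$$\mu=\|u'\|_2^2\qquad\text{when }\|x-x^\circ\|_2\le1/20\text{ and }\|u'\|_2\le1/2.$$
To do so, blend any such function with $\|u'\|_2^2$, using a cutoff supported in $\{\|x-x^\circ\|_2<1/10,\ \|u'\|_2<1\}$. On that set both functions have the same zeros. Put $m_0=\chi/2+\mu/4$. This is smooth and does not depend on $\epsilon$.

By uniform continuity, there is $a\in(0,1/40)$ such that $\Xi(x-\bar x)$ is not a nonpositive multiple of $\Xi(x-x^\circ)$ whenever $x\in\partial\mathcal B$ and $\|\bar x-x^\circ\|_2\le a$. Take all centers $z_k=(x_k,0,u_k'')$ with $\|x_k-x^\circ\|_2\le a$ and $|u_k''|\le1/2$. There are $\Theta(\omega^{-(q+p-3)})$ of them. Consider the uniformly Lipschitz policies
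$$\pi_k(x)=\lambda(x)\big(\Xi(x-x_k),\,u_k''\big).$$

For $\|x-x^\circ\|_2\le1/20$ we have $\mu(x,\pi_k(x))=\|x-x_k\|_2^2/4$. On the rest of $\{\|x\|_2\ge1/3\}$, the graph avoids $Z$. By compactness of the allowed set of $(x,x_k,u_k'')$, the function $\mu$ is bounded below there by a positive constant. Hence there is $c'>0$, independent of $k$ and $\epsilon$, with
$$\mu(x,\pi_k(x))\ge c'\|x-x_k\|_2^2\qquad\text{for }\|x\|_2\ge1/3.$$

If $\|x-x_k\|_2\le\omega$, then $\psi_k(x,\pi_k(x))=1$. Otherwise $\mu/4\ge c'\omega^2/4\ge16\epsilon$, because $\nu\ge2$ and $C_1$ is large. So (F2) holds for every $m_k=m_0+16\epsilon\psi_k$. Lemma 9 gives $n=\Omega(\epsilon^{-2}\omega^{-(q+p-3)})$. ∎
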